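# Contingency Tables with Prescribed Even Entries: Tight Quasi-Polynomial Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether contingency tables can be sampled, or counted approximately, once some of their entries are required to be even. Under the randomized Exponential Time Hypothesis, both tasks take time $\exp(\Omega(\log^3N))$ for tables with total $N$. This holds even if every row and column has at most two unconstrained cells and the count is only wanted within a factor $\exp(N^{1-\delta})$. It contradicts a conjecture of DeSalvo and Zhao. For the same patterns and $\delta<1/5$, a deterministic algorithm attains that factor in time $\exp(O(\log^3N))$, so the exponent 3 is optimal.

## 1. Introduction

### 1.1. Background

An $(r,c)$-contingency table is an $m\times n$ matrix of nonnegative integers with row sums $r$ and column sums $c$. We write $\Sigma(r,c)$ for the number of such tables and $N$ for their common total.

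DeSalvo and Zhao [12] use probabilistic divide-and-conquer [2] to generate a uniform table one binary digit at a time. Their algorithm is driven by the numbers $\Sigma(r,c,\mathcal O)$, where $\mathcal O$ is a 0/1 matrix and only tables with even entries wherever $\mathcal O_{ij}=1$ are counted. Their Conjecture 2.6 asserts that, for every $\mathcal O$, the leading $\ell$ bits of this number can be found in time $o(2^\ell)$ times a polynomial in $m$, $n$ and the logarithm of the largest margin. (We take the bits to come with their position, since the algorithm forms ratios of these numbers.) DeSalvo [11] has since given an exact recurrence, whose cost is exponential in the dimensions.

Exact counting is #P-hard even without parity constraints [13], so the real issue is approximation. Here the known cases are all encouraging:

- When all margins equal 1, $\Sigma(r,c,\mathcal O)$ is a permanent, which has a fully polynomial randomized approximation scheme (FPRAS) [15].
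- When $\mathcal O=0$, recent preprints give an FPRAS and an exact polynomial-time sampler for all margins [19, 20].
- Another special case is the number of perfect matchings of a general graph (Section 6), for which an FPRAS has also been announced [21].
- For every $\mathcal O$, one can decide in polynomial time whether a table exists (Section 6).

This suggests a question which, to our knowledge, has not been studied. *Does fixing the last bits of some entries make a table harder to sample or to count approximately, and if so, by how much?*

We show that it does, assuming the Exponential Time Hypothesis (ETH). For patterns with at most two unconstrained cells in each row and column, we determine the cost of coarse approximation: it is $\exp(\Theta(\log^3N))$. Tight quasi-polynomial bounds under ETH are known elsewhere, for instance for free games [1]. It is also known that a global constraint can make an approximable model hard, as for the Ising model at fixed magnetization [8]. The mechanism here is different, since every choice of parities in our construction extends to a table and the hardness comes only from the numbers of extensions.

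### 1.2. Approach

Call a cell *free* if $\mathcal O_{ij}=0$, and call rows and columns *lines*. A *layer* is a 0/1 matrix $\epsilon$ supported on the free cells. It is *admissible* if, in each line, its number of ones is at most the margin and has the same parity. Subtracting these numbers from the margins and halving gives the *residual margins* $y(\epsilon)$. Writing a table as $\epsilon+2Y$, as in [12] and [11, Corollary 6], we get

$$\Sigma(r,c,\mathcal O)=\sum_{\epsilon\text{ admissible}}\Sigma(y(\epsilon)).\tag{1}$$

Every term is positive, because the residual row sums and column sums have equal totals.

For the lower bound, we let the free cells form a few long cycles. Each cycle has two admissible layers and so acts as a Boolean variable. Switching it alters the residual sums of many rows. After an exponential tilt in the manner of Barvinok [3], the rows of $Y$ are independent random vectors, and a term of (1) is large only if their expected sum is close to the prescribed column sums. Each column therefore imposes a linear equation on the variables.

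The number of equations that can be imposed is governed by the numerical rank of the kernel $xz/(1-xz)$, which at polynomial precision is of order $\log^2N$. Each equation carries about $\log N$ bits, and this accounts for the exponent 3. The behavior of Cauchy kernels is classical [4], and we prove the estimates we need. Packing many constraints into a few equations is also standard; see [16].

The upper bound runs the same argument backwards. We express $\log\Sigma(y)$ approximately through a convex program, using the capacity bounds of Brändén, Leake and Pak [7]. The gradient of the program depends on $\epsilon$ only through $O(\log^2N)$ additive statistics, which dynamic programming can track. This step borrows the enumeration of sparse mixtures from [18] and the idea of low-complexity gradients from [9].

**Remark 1.1.** The conjecture in [12] concerns all patterns, but the sampler there only queries patterns that fill the table column by column. We do not show that those patterns are hard.

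Section 2 states the two algorithms and the main theorems, and Section 3 collects the tools. Sections 4 and 5 prove the lower and upper bounds. Section 6 treats other patterns and other moduli.

## 2. Main Algorithms

The *free graph* has the lines as vertices and the free cells as edges. A pattern is *thin* if every line has at most two free cells, so that the components of this graph are paths and cycles. Each component then has at most two admissible layers, and feasibility is immediate to check.

Lines with margin 0 can be deleted, so we may assume that an input has $m,n\le N$. We write $h_s$ for the complete homogeneous symmetric polynomial of degree $s$, and $\|\cdot\|$ for the Euclidean norm.

### 2.1. Encoding a formula

Given an integer $B\ge2$, put $k=B^2+2$ and $S=2^{30B}$. For $1\le j\le k$, let

$$u_j=\tfrac12\left(1+\tfrac1B\right)^{-j},\qquad q_j=\frac{1-u_j}{1+u_j}\in[\tfrac13,1).$$

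Let $\xi_s$ be the random vector of $k$ nonnegative integers with sum $s$ and law $\mathbb P(\xi_s=a)=q^a/h_s(q)$. Let $\bar\xi_s$ be its mean.

**Algorithm 1** (a thin instance from a 3-CNF formula $\varphi$ with $M$ clauses, for fixed $0<\delta<1$).

1. Set $B\leftarrow\max(2,\lceil M^{1/3}\rceil)$ and $L\leftarrow S^{\lceil40/\delta\rceil}$.
2. Compute the set $\mathcal J$ and the integer vectors $\nu^j=(\nu^j_0,\dots,\nu^j_S)$, $j\in\mathcal J$, of Lemma 4.2.
3. By Lemma 4.3, rewrite $\varphi$ as a system $A\omega=b$, $\omega\in\{0,1\}^v$, with equations indexed by $\mathcal J$.
4. For each $i=1,\dots,v$, build a cycle as follows.
   - For $1\le s\le S$, set $\Delta^i_s\leftarrow\sum_{t\ge s}\sum_jA_{ji}\nu^j_t$. Create $|\Delta^i_s|$ rows with sum $2s$, called *rising* if $\Delta_s^i>0$ and *falling* if $\Delta^i_s<0$.
   - Add one rising row and one falling row, each with sum 2.
   - Place these rows on a circle, alternately rising and falling. In each gap put a column with sum 1, whose only free cells lie in the two neighboring rows.
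5. Let $\mu^0_s$ be the number of falling rows with sum $2s$ plus the number of rising rows with sum $2s+2$.
6. Set $\mu^*\leftarrow\mu^0+\sum_jb_j\nu^j$.
7. If $\mu^*$ has a negative entry, report that $\varphi$ is unsatisfiable and stop.
8. Round each coordinate of $\bar\gamma=\sum_s\mu^*_s\bar\xi_s$ up or down, keeping the sum, to get an integer vector $\gamma$.
9. Append $k$ columns with sums $2\gamma_1,\dots,2\gamma_k$ and no free cells. Return the instance.

In words, the cycles store $\omega$, the distribution of the residual row sums records $A\omega$, and the last $k$ columns are tuned to favor $A\omega=b$.

**Theorem 2.1.** *Algorithm 1 runs in time $2^{O(M^{1/3})}$, and a report in Line 7 is always correct. Otherwise the algorithm returns a thin instance with $N=2^{O(M^{1/3})}$, whose admissible layers correspond bijectively to the vectors $\omega\in\{0,1\}^v$. Put*

$$G=L/S^6,\qquad \Lambda=q^{-\gamma}\prod_sh_s(q)^{\mu^*_s}.$$

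*Then $G\ge N^{1-\delta}$, and:*

1. *each $\omega$ with $A\omega=b$ is the layer of at least $\Lambda e^{-G}$ tables;*
2. *all other $\omega$ together account for at most $\Lambda e^{-4G}$ tables.*

We use randomized ETH in the following form, which is equivalent to the usual one by the sparsification lemma [14]. There is a $\kappa_0>0$ such that no randomized algorithm with error at most $1/3$ decides 3-CNF formulas with $M$ clauses in time $O(2^{\kappa_0M})$.

**Corollary 2.2.** *Assume randomized ETH, and fix $0<\delta<1$. There is a $\kappa>0$ such that no randomized algorithm running in time $O(\exp(\kappa\log^3N))$ does either of the following on all feasible thin instances:*

1. *estimate $\log\Sigma(r,c,\mathcal O)$ within $N^{1-\delta}$, with probability at least $2/3$;*
2. *output a table whose law is within total variation distance $1/2$ of uniform.*

*In particular, under this hypothesis Conjecture 2.6 of [12] is false.*

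**Remark 2.3.** If the free graph has cycle rank $\rho$, then (1) has at most $2^\rho$ terms. Applying the FPRAS of [19] to each of them approximates the sum in $2^\rho$ times polynomial time. Our instances have $\rho=v\le5M$, so under randomized ETH this cannot be improved to $2^{o(\rho)}N^{O(1)}$.

### 2.2. Approximate counting for thin patterns

Let $N\ge2$ and $D=N^{1/5}$. Call a line *big* if its margin exceeds $D$, and *small* otherwise. Let $I$ and $J$ be the sets of big rows and big columns. We use $d=|I|+|J|+2=O(N^{4/5})$ variables

$$w=\big(x_0,(x_i)_{i\in I},z_0,(z_j)_{j\in J}\big).$$

Given a layer, a small line has *type* $\tau=(\mathrm{row},s)$ or $(\mathrm{col},s)$, where $s\le D$ is its residual margin. Let $\mu_\tau(\epsilon)$ be the number of small lines of type $\tau$. Define

$$g_{\mathrm{row},s}=\sum_{l=0}^s\frac{z_0^l}{l!}\,h_{s-l}\big((z_j)_{j\in J}\big),\qquad g_{\mathrm{col},s}=\sum_{l=0}^s\frac{x_0^l}{l!}\,h_{s-l}\big((x_i)_{i\in I}\big),$$

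$$P_\mu=\prod_{i\in I,\,j\in J}\Big(\sum_{l=0}^N(x_iz_j)^l\Big)\prod_\tau g_\tau^{\mu_\tau},\qquad U=\prod_{a=1}^d\left(w_a^{-1}+1+w_a\right).$$

For $0\le t\le N$, let $\alpha(t)$ be the exponent vector with entry $t$ at $x_0$ and at $z_0$, entry $\lfloor r_i/2\rfloor$ at $x_i$, and entry $\lfloor c_j/2\rfloor$ at $z_j$. For $\theta\in\mathbb R^d$, put $f_\tau(\theta)=\log g_\tau(e^\theta)$ and

$$F_{\mu,t}(\theta)=\log (P_\mu U^2)(e^\theta)-\alpha(t)\cdot\theta=F_{0,t}(\theta)+\sum_\tau\mu_\tau f_\tau(\theta).$$

This function is defined and convex for all real $\mu\ge0$. Below, $W$ is a fixed power of $N$, specified in Section 5, and $K=O(\log^2N)$ is given by Lemma 5.2.

**Algorithm 2** (an estimate of $\log\Sigma(r,c,\mathcal O)$ for a feasible thin instance).

1. Set $\Xi\leftarrow0$.
2. For each $t\in\{0,\dots,N\}$, and each $\mu'\ge0$ of total at most $2N$ with at most $K+1$ nonzero entries, all multiples of $W^{-9}$, do Lines 3–6.
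3. Find $\theta$ within $W^{-3}$ of the minimizer of $F_{\mu',t}(\theta)+\frac12W^{-3}\|\theta\|^2$. If $\|\theta\|>2W$, move on to the next pair $(t,\mu')$.
4. Compute the matrix $V$ and the integer vectors $\sigma_\tau$ of Lemma 5.2 at $\theta$.
5. Call an admissible layer $\epsilon$ *accepted* if $\big\|\nabla F_{0,t}(\theta)+V\sum_\tau\mu_\tau(\epsilon)\sigma_\tau\big\|\le5W^{-2}$.
6. Add $t!\sum_{\epsilon\text{ accepted}}\exp F_{\mu(\epsilon),t}(\theta)$ to $\Xi$, computing the sum by dynamic programming over the components of the free graph.
7. Return $\log\Xi$.

In words, the algorithm lists candidate tilts $\theta$, and for each one it adds up the layers for which that tilt is almost optimal.

**Theorem 2.4.** *Algorithm 2 is deterministic, runs in time $\exp(O(\log^3N))$, and returns $\log\Sigma(r,c,\mathcal O)+O(N^{4/5}\log N)$.*

**Corollary 2.5.** *Assume randomized ETH, and fix $0<\delta<1/5$. For thin patterns, the time needed to approximate $\Sigma(r,c,\mathcal O)$ within a factor $\exp(N^{1-\delta})$ is $\exp(\Theta(\log^3N))$.*

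## 3. Background

### 3.1. Contingency tables

**Lemma 3.1.** *If $y$ and $y'$ are both margins of $m\times n$ tables, with zeros allowed, then $\Sigma(y')\le(mn)^{\|y-y'\|_1}\Sigma(y)$.*

*Proof.* We first show that
$$\Sigma(r,c)\le\Sigma(r+e_i,c+e_j)\le mn\,\Sigma(r,c).$$
The first inequality follows by adding 1 to cell $(i,j)$. For the second, take a table with the larger margins. If cell $(i,j)$ is positive, decrease it and record $(i,j)$. Otherwise, decrease positive cells $(i,j')$ and $(i',j)$, increase cell $(i',j')$, and record $(i',j')$. The new table and the recorded cell determine the old table.

Now take the coordinatewise maximum of $y$ and $y'$, and raise one entry so that the row and column totals agree. The resulting margins $y''$ have a total exceeding that of $y$ by at most $\|y-y'\|_1$. Hence $\Sigma(y')\le\Sigma(y'')\le(mn)^{\|y-y'\|_1}\Sigma(y)$. ∎

The next lemma is a crude form of the classical formula for sparse tables [5].

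**Lemma 3.2.** *Let $(r,c)$ have total $t$ and all entries at most $D$. Put $\Pi(r,c)=t!/(\prod r_i!\prod c_j!)$. Then*
$$\Pi(r,c)\le\Sigma(r,c)\le e^{15D^4}\,\Pi(r,c).$$

*Proof.* We have $\Pi(r,c)=\sum_X\prod_{i,j}1/X_{ij}!$, summed over all tables. This gives the first inequality, and it shows that at most $\Pi(r,c)$ tables have only 0/1 entries.

For the second inequality, assume $t\ge1$ and delete the empty lines, leaving at most $t^2$ cells. Write $X=\epsilon+2Y$, with $\epsilon$ a 0/1 matrix and $Y$ of total $l\le t/2$. There are at most $(2t^2)^l/l!$ choices of $Y$. For each of them, the number of choices of $\epsilon$ is at most
$$\Pi(r,c)\,D^{4l}\,\frac{(t-2l)!}{t!}\le\Pi(r,c)\,D^{4l}(e/t)^{2l}.$$
Summing over $l$ gives at most $\Pi(r,c)\exp(2e^2D^4)$. ∎

### 3.2. Tilting

**Lemma 3.3.** *Suppose that the row sums $y$ take each value $s$ exactly $\mu_s$ times. Let $Z$ be a sum of independent vectors, with $\mu_s$ of them distributed as $\xi_s$. Then for all column sums $\gamma=(\gamma_1,\dots,\gamma_k)$,*
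$$\Sigma(y,\gamma)=q^{-\gamma}\prod_sh_s(q)^{\mu_s}\;\mathbb P(Z=\gamma).$$

*Proof.* View the summands of $Z$ as the rows of a matrix. Every $(y,\gamma)$-table has probability $q^\gamma/\prod_sh_s(q)^{\mu_s}$. ∎

### 3.3. Capacity

For a Laurent polynomial $P$ with nonnegative coefficients, let $\operatorname{Cap}_\alpha(P)=\inf_{w>0}P(w)/w^\alpha$. We use the following facts about the homogeneous polynomials known as *denormalized Lorentzian*.

**Theorem 3.4** ([6]; [7, Sections 4 and 5]; see also [17, Proposition 2.2]). *This class contains the monomials and every bivariate form whose coefficient sequence is positive and log-concave. It is closed under products and under taking the coefficient of a power of one variable. If $P$ is in the class and has degree $\ell$ in $d$ variables, then for every $\alpha\in\mathbb Z^d$,*
$$\operatorname{Cap}_\alpha(P)\le\big(e(\ell+1)\big)^d\,[w^\alpha]P.$$

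## 4. Proof of the lower bound

In this section $h_s$ stands for $h_s(q)$. Let $C$ be the $k\times k$ matrix with entries
$$C_{ij}=\frac{q_iq_j}{1-q_iq_j}=\frac{(1-u_i)(1-u_j)}{2(u_i+u_j)}.$$

**Lemma 4.1.** *For all $i$ and $j$, we have $C_{ij}\le e^{B+1}/2$ and $|(C^{-1})_{ij}|\le8e^{\pi^2B}$.*

*Proof.* The first bound follows from $u_k\ge\frac12e^{-k/B}\ge\frac12e^{-B-1}$.

By the inversion formula for Cauchy matrices [22], the inverse of $\big(1/(u_i+u_j)\big)$ has entries
$$\frac{4u_iu_j}{u_i+u_j}\,p_ip_j,\qquad\text{where }p_i=\prod_{l\ne i}\frac{u_i+u_l}{u_i-u_l}.$$
The fraction in front is at most 1. With $\beta=1+1/B$, we have $\beta^l-1\ge l/B$, and so
$$\log|p_i|\le2\sum_{a\ge1}\log\frac{1+\beta^{-a}}{1-\beta^{-a}}=4\sum_{l\text{ odd}}\frac1{l(\beta^l-1)}\le\frac{\pi^2B}2.$$
Since $1-u_i\ge1/2$, passing to $C$ costs a factor of at most 8. ∎

The next lemma shows that changes in the row sums can steer $B^2$ of the expected column sums independently, while barely changing the normalizing constant in Lemma 3.3.

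**Lemma 4.2.** *In time $(SL)^{O(1)}$ one can compute a set $\mathcal J\subset\{1,\dots,k\}$ of size $B^2$ and vectors $\nu^j\in\mathbb Z^{S+1}$, $j\in\mathcal J$, such that:*

1. $\sum_s\nu^j_s=\sum_ss\nu^j_s=0$ *and* $\sum_ss|\nu^j_s|\le S^2L$;
2. $\big|\sum_s\nu^j_s\log h_s\big|\le S^3$;
3. $\big\|\sum_s\nu^j_s\bar\xi_s-Le_j\big\|_{\mathcal J}\le L/2$, *where $\|\cdot\|_{\mathcal J}$ is the $\ell_1$ norm of the coordinates in $\mathcal J$.*

*Proof.* Fix $i$, and take independent geometric random variables on $\{0,1,\dots\}$ with ratios $q_iq_1,\dots,q_iq_k$. Their means form the row $C_i$ of $C$. Conditioned on their sum $T_i$ being $s$, they have the law of $\xi_s$. Therefore
$$C_i=\sum_{s\ge1}\mathbb P(T_i=s)\,\bar\xi_s.$$
Since $\|\bar\xi_s\|_1=s$, the terms with $s>S$ have total $\ell_1$ norm at most $\mathbb E T_i^2/S\le k^2e^{2B+2}/S$.

For $1\le s\le S$, set $\lambda^j_s=\sum_i(C^{-1})_{ji}\,\mathbb P(T_i=s)$. Lemma 4.1, the bound $k\le e^B$ and the choice $S=2^{30B}$ give
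$$\|\lambda^j\|_1\le8ke^{\pi^2B}\le\frac S8,\qquad\Big\|\sum_s\lambda^j_s\bar\xi_s-e_j\Big\|_1\le\frac{8k^3e^{(\pi^2+2)B+2}}{S}\le\frac1{16}.$$

Any linear functional $\phi$ can be made to vanish on these vectors at the cost of one index. Choose $j^*$ to maximize $|\phi(\lambda^{j})|$. Unless this maximum is zero, replace each other $\lambda^j$ by $\lambda^j-\big(\phi(\lambda^j)/\phi(\lambda^{j^*})\big)\lambda^{j^*}$. Then discard the vector $\lambda^{j^*}$ and the coordinate $j^*$. Both bounds above at most double.

Do this first for $\sum_ss\lambda_s$, and then for $\sum_s\ell_s\lambda_s$, where $\ell_s$ is a rational number within $1/L$ of $\log h_s$. We are left with $B^2$ indices, which form $\mathcal J$. For each $j\in\mathcal J$, both functionals vanish on $\lambda^j$, we have $\|\lambda^j\|_1\le S/2$, and the error on $\mathcal J$ is at most $1/4$.

Put $\nu^j_s=\lfloor L\lambda^j_s\rfloor$ for $s\ge2$. Choose $\nu^j_1$, and then $\nu^j_0$, to satisfy the two equations in (1) of the statement. Then
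$$\sum_{s\ge1}s\,|\nu^j_s-L\lambda^j_s|\le2\sum_{s=2}^Ss\le2S^2.$$
We have $3^{-s}\le h_s\le k^s$, so $|\log h_s|\le s\log k$. Also $\bar\xi_0=0$. The three quantities to be bounded are thus at most
$$S^2L/2+2S^2,\qquad S/2+2S^2\log k,\qquad L/4+2S^2,$$
respectively, which suffices because $L\ge S^{40}$.

The numbers $h_s$, $\bar\xi_s$ and $\mathbb P(T_i=s)$ are rational. They can be computed in time $S^{O(1)}$ by multiplying truncated power series. ∎

**Lemma 4.3.** *A 3-CNF formula with $M\le B^3$ clauses can be converted in polynomial time to a system of $B^2$ integer equations $A\omega=b$ in $v\le5M$ unknowns $\omega_i\in\{0,1\}$. The system is solvable if and only if the formula is satisfiable. Moreover, $\sum_{j,i}|A_{ji}|\le S/2$, and $\|A\omega-b\|_1\le S$ for all $\omega\in\{0,1\}^v$.*

*Proof.* For each clause, require that its three literals and two new 0/1 variables add up to 3. The discrepancy in this equation always lies in $[-3,2]$. Split the equations into $B^2$ groups of at most $B$, and add up each group with weights $1,4,\dots,4^{B-1}$. A combined discrepancy vanishes only if all its parts do, since the first nonzero part would have to be divisible by 4. Both norms are at most $5B^34^B\le S/2$. ∎

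*Proof of Theorem 2.1.*

**The instance.** Put $\zeta^i=\sum_jA_{ji}\nu^j$. By Lemma 4.2, $\sum_s\Delta^i_s=\sum_tt\zeta^i_t=0$. So each cycle has equally many rising and falling rows, and Line 4 can be carried out. The pattern is thin.

Since $\sum_s|\Delta^i_s|\le\sum_tt|\zeta^i_t|$, we have
$$m\le S^3L/2+2v\le S^3L,\qquad N\le2Sm\le S^5L.$$
This gives the bounds on size and running time. Writing $L=S^p$ with $p\ge40/\delta$, we have $(p+5)(1-\delta)\le p-6$, so $N^{1-\delta}\le G$.

In an admissible layer, each column of a cycle contains a single one, and each row contains zero or two ones. So in cycle $i$, either the rising rows hold all the ones ($\omega_i=0$) or the falling rows do ($\omega_i=1$). Both choices are admissible. The cycle columns have residual margin 0, and the last $k$ columns have residual margins $\gamma$.

At $\omega=0$, the histogram of the residual row sums is $\mu^0$. Switching $\omega_i$ to 1 adds $\sum_s\Delta^i_s(e_s-e_{s-1})=\zeta^i$ to it. The histogram at $\omega$ is therefore
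$$\mu(\omega)=\mu^*+\sum_ja_j\nu^j,\qquad a=A\omega-b.\tag{2}$$
If a solution exists, then $\mu^*\ge0$, which justifies Line 7. The coordinates of $\bar\gamma$ add up to $\sum_ss\mu^*_s=\sum_ss\mu_s^0$. So Line 8 can be carried out, and the row and column totals of the instance agree.

Let $Z$ be the sum in Lemma 3.3 for the histogram $\mu(\omega)$. The number of tables with layer $\omega$ is
$$\Lambda\,\exp\Big(\sum_ja_j\sum_s\nu^j_s\log h_s\Big)\,\mathbb P(Z=\gamma).\tag{3}$$

**Non-solutions.** Suppose that $a\ne0$. By Lemmas 4.2 and 4.3, the exponential in (3) is at most $e^{S^4}$. By (2) and Lemma 4.2,
$$\|\mathbb EZ-\bar\gamma\|_{\mathcal J}\ge L\|a\|_1/2\ge L/2.$$
Hence $\|\mathbb EZ-\gamma\|_1\ge L/2-k\ge L/4$.

Choose $\sigma\in\{\pm1\}^k$ with $\sigma\cdot(\gamma-\mathbb EZ)\ge L/4$. The variable $\sigma\cdot Z$ is a sum of $m$ independent terms in $[-S,S]$. Hoeffding's inequality gives
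$$\mathbb P(Z=\gamma)\le\exp\Big(-\frac{L^2}{32mS^2}\Big)\le\exp\Big(-\frac L{32S^5}\Big)\le e^{-5G}.$$
There are at most $2^v\le e^S$ non-solutions, and $S+S^4\le G$. This proves the second claim.

**Solutions.** Suppose that $a=0$. Then $\mathbb EZ=\bar\gamma$, and each coordinate of $Z$ has variance at most $mS^2\le S^5L$. So $\mathbb E\|Z-\bar\gamma\|_1\le kS^{5/2}\sqrt L$. By Markov's inequality, with probability at least $1/2$,
$$\|Z-\gamma\|_1\le R:=S^3\sqrt L.$$
This ball contains at most $(2R+1)^k\le L^R$ integer points. By Lemmas 3.1 and 3.3 and the bound $q_j\ge1/3$, each of them has probability at most $(3mk)^R\,\mathbb P(Z=\gamma)\le L^{2R}\,\mathbb P(Z=\gamma)$. Hence $\mathbb P(Z=\gamma)\ge L^{-4R}$. Finally,
$$4R\log L\le16S^3L^{3/4}\le G,$$
because $L\ge S^{40}$. With (3), this proves the first claim. ∎

*Proof of Corollary 2.2.* Run Algorithm 1, and suppose that it returns an instance. If $\varphi$ is satisfiable, then $\log\Sigma(r,c,\mathcal O)\ge\log\Lambda-G$. If not, then $\log\Sigma(r,c,\mathcal O)\le\log\Lambda-4G$. We can compute $\log\Lambda$ within 1 in time $2^{O(M^{1/3})}$, so an estimate with error at most $N^{1-\delta}\le G$ separates the two cases.

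If $\varphi$ is satisfiable, the layer of a uniform table is a solution with probability at least $1-e^{-3G}$. A sampler within distance $1/2$ of uniform therefore finds a solution in three attempts with probability at least $2/3$.

Since $\log^3N=O(M)$, either algorithm would decide $\varphi$ in time $2^{O(\kappa M)}+2^{O(M^{1/3})}$. For small $\kappa$ this contradicts the hypothesis. The conjecture would give a polynomial-time approximation within a factor of 2, so it fails as well. ∎

## 5. Proof of the upper bound

**Lemma 5.1.** *Let $\epsilon$ be an admissible layer of a thin instance, and put $\mu=\mu(\epsilon)$ and $y=y(\epsilon)$. Then:*

1. *for some $t\le N$, $\ t!\,[w^{\alpha(t)}]P_\mu U\ge e^{-O(N^{4/5})}\,\Sigma(y)$;*
2. *for every $t\le N$, $\ t!\,\operatorname{Cap}_{\alpha(t)}(P_\mu U^3)\le e^{O(N^{4/5}\log N)}\,\Sigma(y)$.*

*Proof.* A term in the expansion of $P_\mu$ is a filling of all cells that lie in a big line. It leaves remainders $r'$ in the small rows and $c'$ in the small columns, and its weight is $1/(\prod r'_i!\prod c'_j!)$. The exponents of $z_0$ and $x_0$ are the totals of $r'$ and $c'$. The other exponents are the sums of the big lines.

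Since the pattern is thin, the residual margin of each big line is within 1 of the corresponding entry of $\alpha(t)$. Count the tables with margins $y$ according to this filling, and apply Lemma 3.2 to the remaining block. Every monomial with exponents in $\{-1,0,1\}$ occurs in $U$, so
$$\Sigma(y)\le e^{15D^4}\sum_{t=0}^Nt!\,[w^{\alpha(t)}]P_\mu U.$$
This proves the first claim.

For the second, introduce a variable $w_*$, and substitute $w_*/x_i$ for $x_i$ and $z_j/w_*$ for $z_j$, including the index 0. This makes $P_\mu U^3$ homogeneous, and it preserves the corresponding coefficient and capacity. Up to monomials, the geometric sums and the factors of $U$ become bivariate forms with all coefficients equal to 1. Up to monomials again, $g_{\mathrm{row},s}$ and $g_{\mathrm{col},s}$ become
$$[\zeta^{s|J|}]\Big(\sum_{l=0}^s\frac{z_0^l\zeta^{s-l}}{l!}\Big)\prod_{j\in J}\sum_{l=0}^sz_j^l\zeta^{s-l}\quad\text{and}\quad[\zeta^{s}]\Big(\sum_{l=0}^s\frac{\zeta^lx_0^{s-l}}{l!}\Big)\prod_{i\in I}\sum_{l=0}^s\zeta^lx_i^{s-l}.$$
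After clearing denominators, Theorem 3.4 applies with degree $N^{O(1)}$. Thus
$$\operatorname{Cap}_{\alpha(t)}(P_\mu U^3)\le N^{O(d)}\,[w^{\alpha(t)}]P_\mu U^3\le N^{O(d)}\,27^d\max_{\|\alpha'-\alpha(t)\|_\infty\le3}[w^{\alpha'}]P_\mu.$$

Fix such an $\alpha'$ with a nonzero coefficient, and let $t'$ be the larger of its entries at $x_0$ and $z_0$. Then $t!\le N^3t'!$. Append at most six lines with margin 1, so that the row and column remainders both have total $t'$. By the first inequality of Lemma 3.2, each filling has at least $t'!/(\prod r'_i!\prod c'_j!)$ completions.

Hence $t'!\,[w^{\alpha'}]P_\mu\le\Sigma(y')$ for margins $y'$ with $\|y'-y\|_1\le4d+6$, where $y$ is padded with zeros. Lemma 3.1 gives $\Sigma(y')\le N^{O(d)}\Sigma(y)$. ∎

We now fix $W$ to be a power of $N$ so large that the following hold for all $t\le N$ and all $\mu\ge0$ of total at most $2N$:

- $W$ exceeds 12, $2N$ and the number of types;
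- the Hessian of $F_{\mu,t}$ has norm at most $W$ everywhere;
- $F_{\mu,t}(0)\le W/2$;
- if $\mu$ is integral, every nonzero coefficient of $P_\mu U$ is at least $e^{-W/2}$.

An absolute exponent suffices. The Hessian is a weighted sum of covariance matrices of polynomially bounded exponent vectors, and each weight in $P_\mu$ is a product of at most $2N$ factors $1/l!$ with $l\le D$.

**Lemma 5.2.** *There is a $K=O(\log^2N)$ with the following property. For every $\theta$ with $\|\theta\|\le2W$, one can compute in polynomial time a matrix $V$ with $K$ columns and vectors $\sigma_\tau\in\{0,\dots,N^{O(1)}\}^K$ such that*
$$\|\nabla f_\tau(\theta)-V\sigma_\tau\|\le W^{-9}\quad\text{for all types }\tau.$$

*Proof.* By symmetry it is enough to treat $\tau=(\mathrm{row},s)$. Evaluate everything at $w=e^\theta$. Then $\nabla f_\tau(\theta)=\mathbb EY$, where $Y$ is the exponent vector of a term of $g_\tau$ chosen in proportion to its value. We reserve one column of $V$ for the coordinate $z_0$.

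Let $z_*=\max_{j\in J}z_j$ and $\beta_j=\log(z_*/z_j)\ge0$. For $j\in J$ and $1\le l\le s$,
$$\mathbb P(Y_j\ge l)=z_j^l\,\frac{g_{\mathrm{row},s-l}}{g_{\mathrm{row},s}}=p_l\,e^{-l\beta_j}.$$
Here $p_l\in[0,1]$ is the same probability for a column attaining $z_*$, so it does not depend on $j$. Thus $\mathbb EY_j=\sum_{l=1}^sp_le^{-l\beta_j}$.

For $2^{a-1}<l\le2^a$ and $\beta\ge0$, we have the identity
$$e^{-l\beta}=\sum_{i\ge0}\big(1-l2^{-a}\big)^i\,\psi_{a,i}(\beta),\qquad\psi_{a,i}(\beta)=e^{-2^a\beta}\frac{(2^a\beta)^i}{i!}.$$
For each $a$, the numbers $\psi_{a,i}(\beta)$ are nonnegative and add up to 1. Since $1-l2^{-a}<1/2$, keeping only the terms with $i<H$ causes an error of at most $2^{-H}$.

So, up to $s2^{-H}$ in each coordinate, $(\mathbb EY_j)_{j\in J}$ is a combination of the $O(H\log N)$ vectors $(\psi_{a,i}(\beta_j))_{j\in J}$, with coefficients in $[0,s]$. These vectors do not depend on $s$. Take $H$ to be a large multiple of $\log N$. Round all coefficients to multiples of a small negative power of $N$, and absorb that power into $V$. ∎

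*Proof of Theorem 2.4.*

**Running time.** There are $W^{O(K)}=\exp(O(\log^3N))$ pairs $(t,\mu')$. The function in Line 3 is $W^{-3}$-strongly convex and has a polynomially bounded Hessian, so gradient descent takes polynomial time.

Acceptance depends only on the integer vector $\sum_\tau\mu_\tau(\epsilon)\sigma_\tau$, which has $N^{O(K)}$ possible values. This vector is a sum of contributions from the components of the free graph, and $\exp\sum_\tau\mu_\tau(\epsilon)f_\tau(\theta)$ is a product of such contributions. Each component has at most two admissible layers. So Line 6 can process the components in turn, storing the total weight for each value of the vector, in time $N^{O(K)}$.

The comparisons below have inverse polynomial slack, and Line 6 adds only positive terms. Polynomially many bits of precision therefore suffice.

**No accepted layer is overcounted.** Suppose that $\epsilon$ is accepted at $(t,\theta)$, and write $F=F_{\mu(\epsilon),t}$. By Lemma 5.2, $\|\nabla F(\theta)\|\le6W^{-2}\le1$, and so $|\theta\cdot\nabla F(\theta)|\le12/W\le1$. By convexity, for every $\theta'$,
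$$F(\theta')\ge F(\theta)-1-\|\theta'\|.$$
Since $\log U(e^{\theta'})\ge\|\theta'\|$, it follows that
$$\log\operatorname{Cap}_{\alpha(t)}(P_{\mu(\epsilon)}U^3)=\inf_{\theta'}\big(F(\theta')+\log U(e^{\theta'})\big)\ge F(\theta)-1.$$
By Lemma 5.1, the contribution $t!\,e^{F(\theta)}$ is at most $e^{O(N^{4/5}\log N)}\Sigma(y(\epsilon))$. Summing over the layers and the pairs $(t,\mu')$, and using (1), we obtain
$$\Xi\le e^{O(N^{4/5}\log N)}\,\Sigma(r,c,\mathcal O).$$

**Every layer is accepted somewhere.** Fix an admissible $\epsilon$, and let $\mu=\mu(\epsilon)$. Take $t$ from the first part of Lemma 5.1, and write $F=F_{\mu,t}$. The coefficient of $w^{\alpha(t)}$ in $P_\mu U$ is nonzero, so for all $\theta$,
$$F(\theta)\ge\log U(e^\theta)-W/2\ge\|\theta\|-W/2.$$
Let $\theta^*$ minimize $F(\theta)+\frac12W^{-3}\|\theta\|^2$. Then $F(\theta^*)\le F(0)\le W/2$. Hence $\|\theta^*\|\le W$ and $\|\nabla F(\theta^*)\|=W^{-3}\|\theta^*\|\le W^{-2}$.

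Apply Lemma 5.2 at $\theta^*$. By Carathéodory's theorem, some nonnegative vector with at most $K+1$ nonzero entries has the same total as $\mu$ and the same value of $\sum_\tau\mu_\tau\sigma_\tau$. Round its entries down to multiples of $W^{-9}$, and call the result $\mu'$. Since $\|\nabla f_\tau\|\le W$,
$$\|\nabla F_{\mu',t}(\theta^*)-\nabla F(\theta^*)\|\le2W^{-8}+W^{-7}\le W^{-6}.$$
By strong convexity, the minimizer in Line 3 for the pair $(t,\mu')$ is within $W^{-3}$ of $\theta^*$. The computed point $\theta$ is then within $2W^{-3}$ of $\theta^*$.

It follows that $\|\theta\|\le2W$ and $\|\nabla F(\theta)\|\le3W^{-2}$. By Lemma 5.2, the norm in Line 5 is at most $4W^{-2}$, so $\epsilon$ is accepted. Its contribution is
$$t!\,e^{F(\theta)}\ge t!\,[w^{\alpha(t)}]P_\mu U\ge e^{-O(N^{4/5})}\,\Sigma(y(\epsilon)).$$
Summing over $\epsilon$ and using (1) gives $\Xi\ge e^{-O(N^{4/5})}\,\Sigma(r,c,\mathcal O)$. ∎

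Corollary 2.5 follows from Theorem 2.4 and Corollary 2.2, with bounded $N$ handled by enumeration.

## 6. Other Tables

The following observations explain why parity is the borderline case.

**Proposition 6.1.**

1. *For arbitrary $\mathcal O$, one can decide in polynomial time whether $\Sigma(r,c,\mathcal O)>0$.*
2. *The number of perfect matchings of a graph is an instance of $\Sigma(r,c,\mathcal O)$.*
3. *If "even" is replaced by "divisible by $\ell$" for a fixed $\ell\ge3$, then deciding whether a table exists is NP-hard.*

*Proof.* By (1), a table exists if and only if an admissible layer does. This asks for a subgraph of the free graph in which each degree lies in a given set of the form $\{a,a+2,a+4,\dots,a'\}$. That problem is solvable in polynomial time [10].

For the other two claims, let $\mathcal F$ be a family of $\ell$-element subsets of a set $E$, with $\ell|\mathcal F|\ge|E|$. Take a row with sum $\ell$ for each member of $\mathcal F$ and a column with sum 1 for each element of $E$. Let the free cells be the incidences. Add one column with sum $\ell|\mathcal F|-|E|$ and no free cells.

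If all non-free entries are divisible by $\ell$, each row either puts its whole sum in the last column or puts a one in each of its $\ell$ free cells. The tables thus correspond to the exact covers of $E$. For $\ell=2$ these are the perfect matchings of a graph, and for $\ell\ge3$ their existence is NP-hard to decide. ∎

The lower bound of Corollary 2.2 applies to arbitrary patterns, since they include the thin ones. The upper bound is proved only for thin patterns and only at the accuracy of Theorem 2.4. We do not know whether quasi-polynomial time suffices for arbitrary patterns, or for relative error $1\pm\varepsilon$. Nor do we know whether the column-by-column patterns of Remark 1.1 admit an FPRAS.

## References

[1] S. Aaronson, R. Impagliazzo and D. Moshkovitz. AM with multiple Merlins. *Proc. CCC*, 2014.

[2] R. Arratia and S. DeSalvo. Probabilistic divide-and-conquer: a new exact simulation method, with integer partitions as an example. *Combin. Probab. Comput.* 25 (2016).

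[3] A. Barvinok. Asymptotic estimates for the number of contingency tables, integer flows, and volumes of transportation polytopes. *Int. Math. Res. Not.* (2009).

[4] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38 (2017).

[5] A. Békéssy, P. Békéssy and J. Komlós. Asymptotic enumeration of regular matrices. *Studia Sci. Math. Hungar.* 7 (1972).

[6] P. Brändén and J. Huh. Lorentzian polynomials. *Ann. of Math.* 192 (2020).

[7] P. Brändén, J. Leake and I. Pak. Lower bounds for contingency tables via Lorentzian polynomials. *Israel J. Math.* 253 (2023). arXiv:2008.05907.

[8] C. Carlson, E. Davies, A. Kolla and W. Perkins. Computational thresholds for the fixed-magnetization Ising model. *Proc. STOC*, 2022.

[9] S. Chatterjee and A. Dembo. Nonlinear large deviations. *Adv. Math.* 299 (2016).

[10] G. Cornuéjols. General factors of graphs. *J. Combin. Theory Ser. B* 45 (1988).

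[11] S. DeSalvo. Parity counts for exact bit-by-bit PDC sampling of contingency tables. arXiv:2612.00437 (2026).

[12] S. DeSalvo and J. Y. Zhao. Random sampling of contingency tables via probabilistic divide-and-conquer. *Comput. Statist.* 35 (2020). Numbering follows arXiv:1507.00070.

[13] M. Dyer, R. Kannan and J. Mount. Sampling contingency tables. *Random Structures Algorithms* 10 (1997).

[14] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63 (2001).

[15] M. Jerrum, A. Sinclair and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM* 51 (2004).

[16] D. Knop, M. Pilipczuk and M. Wrochna. Tight complexity lower bounds for integer linear programming with few constraints. *ACM Trans. Comput. Theory* 12 (2020).

[17] J. Leake and M. Mohammadi Yekta. Log-concavity and approximate counting for totally unimodular polytopes. arXiv:2609.39917 (2026).

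[18] R. Lipton, E. Markakis and A. Mehta. Playing large games using simple strategies. *Proc. EC*, 2003.

[19] OpenAI. An FPRAS for cell-bounded contingency tables. Preprint, github.com/openai/math (2026).

[20] OpenAI. Exact uniform sampling of contingency tables with arbitrary margins. Preprint, github.com/openai/math (2026).

[21] OpenAI. A fully polynomial randomized approximation scheme for perfect matchings in general graphs. Preprint, github.com/openai/math (2026).

[22] S. Schechter. On the inversion of certain matrices. *Math. Tables Aids Comput.* 13 (1959).
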